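# Inductive Inference of Prolog Programs with Intermediate Terms of Unbounded Size from Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the identification of Prolog programs from positive examples. Arimura and Shinohara proved that linearly covering programs with at most $m$ clauses, each with at most $k$ subgoals, are inferable. In that theorem, and in the extensions known to us, an example limits the size of the terms in its proof. We remove this requirement. For programs with at most $m$ clauses, it suffices that an example computably limits the number of steps and variable occurrences in its proof, and the length of a *description* of each intermediate term. A description may use arbitrarily large terms of the unknown program to build data and, up to a fixed nesting depth, to take data apart. As a consequence, a syntactic class called *partially covering programs* is inferable from examples of the target predicate alone. This class properly extends the linearly covering programs and does not have bounded finite thickness. We also show that none of its restrictions on the unbounded arguments can be dropped.

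## 1. Introduction

We consider model inference from positive data. A machine reads an enumeration of the ground atoms that are true in an unknown Prolog program, and its conjectures must converge to a program that makes the same atoms true. In the harder form of the task, known as the *theoretical term* problem, the machine sees only the atoms of one target predicate. For instance, let $\alpha,\beta,\gamma$ be unknown natural numbers, and let the program be

$$
\begin{aligned}
&\mathit{sum}([\,],N;N).\\
&\mathit{sum}([a|X],N;M)\leftarrow \mathit{sum}(X,s^{\alpha}(N);M).\\
&\mathit{sum}([b|X],N;M)\leftarrow \mathit{sum}(X,s^{\beta}(N);M).\\
&p(X;)\leftarrow \mathit{sum}(X,0;s^{\gamma}(Z)).
\end{aligned}\tag{1.1}
$$

Inputs stand to the left of the semicolon and outputs to its right. The examples of $p$ are the lists of total price at least $\gamma$, where $a$ costs $\alpha$ and $b$ costs $\beta$. The prices are never shown.

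Gold [Gol67] showed that positive data cannot separate an increasing chain of concepts from its union, so programs must be restricted. Shinohara [Shi91] gave a sufficient condition, *bounded finite thickness*, and applied it to linear programs with a bounded number of clauses. Arimura and Shinohara [AS93] admitted local variables. They proved that *linearly covering* programs with bounded number of clauses and bounded body-length are inferable, even when auxiliary predicates are hidden. Krishna Rao [KR96, KR00] extended this to linearly-moded programs, in which a value may be sent to several subgoals. Martin and Sharma [MS99] unified these results by letting the nonlocal variables of a clause control the local ones. Krishna Rao [KR05] later treated recursion bounded programs, whose outputs may grow nonlinearly.

To our knowledge, these results all rest on one mechanism: an example limits the size of the clauses in its proof, so only finitely many minimal programs account for it. This mechanism fails for (1.1). The single example $p([a,b])$ is explained by infinitely many inequivalent minimal programs, whose proofs contain arbitrarily large terms. Nor can the size restriction simply be discarded. If "at least $\gamma$" is changed to "at most $\gamma$", the resulting family contains an increasing chain and its union.

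In this paper we show that large hidden terms are harmless as long as they are not decomposed recursively. They may be built, copied, discarded and tested for equality within a recursion whose length is bounded in terms of the example. They may also be matched against patterns of unbounded size, and the extracted parts may be used again, provided that such extractions are nested only to a fixed depth.

Section 2 collects the definitions and the known results that we use. Section 3 introduces *partially covering programs*, in which linear data dependency is required only of some arguments. It then shows that they belong to a wider class, the *$(h,d)$-bounded programs*, whose definition needs no modes. Section 4 proves the inferability of both classes (Theorems 4.7 and 4.8). It also shows that the extension is proper (Theorem 4.9) and that its restrictions are needed (Theorem 4.10). Section 5 concludes.

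Several ideas in the proof come from elsewhere. Bounding a proof by a function of the example goes back to Shapiro's $h$-easy models [Sha81]. Stephan and Ventsov [SV01] related Noetherian properties to learning from positive data. Culik and Karhumäki [CK86] applied the compactness of word equations to transducers, and ultrapowers are a standard tool for such compactness properties [DMR10]. Cutting terms into contexts and grouping overlaps by their periods are techniques from algorithms on compressed data [LMS12, KRS97]. The main new step is Lemma 4.4: matching against an unknown pattern takes a finitely generated family of terms into another finitely generated family.

## 2. Preliminaries

We fix finite sets $\Pi$ of predicate symbols and $\Sigma$ of function symbols, where $\Sigma$ contains a constant. The *size* $|t|$ of a term or atom $t$ is its number of symbol occurrences. A *program* is a finite set of definite clauses.

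A *proof* in a program $P$ is a finite ordered tree. Each node is labelled by a clause $A\leftarrow B_1,\dots,B_n$ of $P$ and a ground substitution $\theta$ for its variables. Such a node *proves* $A\theta$, and it has $n$ children, which prove $B_1\theta,\dots,B_n\theta$. The least Herbrand model $M(P)$ is the set of atoms proved at the root of some proof [Llo87].

We also fix a set $\Pi_0\subseteq\Pi$ of *observable* predicates, and write $M_0(P)$ for the set of atoms of $M(P)$ whose predicate is in $\Pi_0$. The case $\Pi_0=\Pi$ is ordinary model inference. The case $\Pi_0=\{p\}$ is the theoretical term problem.

A *concept* is a set of ground atoms. A *positive presentation* of a nonempty concept is an infinite sequence that lists exactly its elements. An *indexed family* is a sequence $R_1,R_2,\dots$ of concepts such that $w\in R_i$ is decidable from $w$ and $i$.

**Definition.** A family of concepts is *inferable from positive data* if some algorithm, given the successive initial segments of any positive presentation of a member, outputs indices that converge to an index of that member.

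**Theorem 2.1.** ([Gol67]) A class that contains an infinite strictly increasing chain of concepts and its union is not inferable from positive data.

**Definition.** A class has *finite elasticity* if there are no infinite sequences of atoms $w_0,w_1,\dots$ and members $R_1,R_2,\dots$ such that $w_0,\dots,w_{j-1}\in R_j$ and $w_j\notin R_j$ for all $j\ge1$.

**Theorem 2.2.** ([Wri89, MSW91]) An indexed family with finite elasticity is inferable from positive data.

A program $P$ is *reduced* with respect to a set $S$ if $S\subseteq M_0(P)$ and no proper subset of $P$ has this property. Shinohara's *bounded finite thickness* requires that, for each finite $S$ and each $m$, the reduced programs with at most $m$ clauses define only finitely many concepts. We use the following results in its place.

**Theorem 2.3.** (Ehrenfeucht compactness [AL85, Gub86]) Let $\Xi$ and $\Delta$ be finite alphabets. Every $E\subseteq\Xi^*\times\Xi^*$ has a finite subset $E_0$ with the following property. If a monoid morphism $g:\Xi^*\to\Delta^*$ satisfies $g(u)=g(v)$ for all $(u,v)\in E_0$, then it does so for all $(u,v)\in E$.

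**Theorem 2.4.** ([FW65]) A word of length at least $\pi+\eta$ that has periods $\pi$ and $\eta$ also has period $\gcd(\pi,\eta)$.

We also use Dickson's lemma [Dic13]: every subset of $\mathbb N^r$ has finitely many minimal elements in the componentwise order.

Finally, we introduce a notation for large terms. We regard terms as trees, and count a node among its own ancestors. A *context* $X$ is a variable-free term with exactly one occurrence of an extra constant $\Box$, the *hole*. We write $Xt$ for the result of putting $t$ in the hole. The *spine* of $X$ is the set of proper ancestors of the hole, and $\delta(X)$ is the number of these nodes.

Under composition, contexts form a free monoid. Its identity is $\Box$ and its letters are the contexts with $\delta(X)=1$. Prefixes, suffixes and periods of contexts refer to this monoid, in which $\delta$ is the length.

A *template* is a term that may also contain unary *context symbols*. Assigning a context to each of these symbols gives a term, the *value* of the template. A node of the value is *exposed* if it is an ancestor of a leaf that comes from a leaf of the template. Thus a node that is not exposed lies in an occurrence of one of the assigned contexts, off the spine of that context.

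**Lemma 2.5.** For every $n\ge1$ there is a number $\kappa(n)$ with the following property. Suppose that at most $n$ leaves of a term $t$ are marked, including all occurrences of variables. Then $t$ is the value of a template of size at most $\kappa(n)$ in which all marked leaves are exposed.

**Proof.** If no leaf is marked, mark one. If exactly one leaf $c$ is marked, then $t=Xc$ for a context $X$. Otherwise cut $t$ at the lowest common ancestor of the marked leaves, so that $t=Xf(t_1,\dots,t_r)$. Each $t_i$ has at most $n-1$ marked leaves. Since arities are bounded, induction on $n$ gives the result. ∎

## 3. Partially Covering Programs

We first recall the class of [AS93]. For a sequence $\mathbf t$ of terms, the multiset $[\mathbf t]$ has one copy of $x$ for each occurrence of a variable $x$, and one copy of a special symbol $\mathbf 1$ for each occurrence of a function symbol. A *block* is a triple $(\Gamma,\mathbf x,\mathbf y)$, with $\Gamma$ a multiset of atoms, generated by the following rules.

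- $(\emptyset,\mathbf x,\mathbf y)$ is a block if $\mathbf y$ is a submultiset of $\mathbf x$.
- $(\{q(\mathbf u;\mathbf t)\},[\mathbf u],[\mathbf t])$ is a block.
- Blocks $(\Gamma_1,\mathbf x_1,\mathbf y_1)$ and $(\Gamma_2,\mathbf x_2,\mathbf y_2)$ give the block $(\Gamma_1+\Gamma_2,\mathbf x_1+\mathbf x_2,\mathbf y_1+\mathbf y_2)$.
- Blocks $(\Gamma_1,\mathbf x,\mathbf y)$ and $(\Gamma_2,\mathbf y,\mathbf z)$ give the block $(\Gamma_1+\Gamma_2,\mathbf x,\mathbf z)$.

A clause $q(\mathbf u;\mathbf t)\leftarrow\Gamma$ is *linearly covering* if $(\Gamma,[\mathbf u],[\mathbf t])$ is a block. A program is linearly covering if all its clauses are.

We impose this condition on only some of the arguments. A *declaration* gives each argument position of each predicate a mode, input or output, and a *rank* in $\mathbb N$. Arguments of rank $0$ are *measured*, and the others are *unmeasured*. The *core* of a clause is obtained by deleting its unmeasured arguments.

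In a clause $A\leftarrow B_1,\dots,B_n$, the *receiving* arguments are the inputs of $A$, at stage $0$, and the outputs of $B_i$, at stage $i$. The *sending* arguments are the inputs of $B_i$, at stage $i$, and the outputs of $A$, at stage $n+1$. Two predicates are *mutually recursive* if they lie in the same strongly connected component of the call graph of the program.

**Definition.** A program is *partially covering* if, under some declaration, each of its clauses $A\leftarrow B_1,\dots,B_n$ satisfies the following conditions.

**(C1)** The core is linearly covering.

**(C2)** Every variable $x$ that does not occur in the core occurs in a receiving argument. If such an $x$ occurs in a sending argument of rank $r$ at stage $i$, then it occurs in a receiving argument $u$ at a stage less than $i$, where either $u$ has rank less than $r$, or $u$ has rank $r$ and is $x$ itself.

**(C3)** If $A$ and $B_i$ both have unmeasured arguments and their predicates are mutually recursive, then the core remains linearly covering when one constant is appended to the inputs of $B_i$ and one to its outputs.

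The program has *width at most $k$* if each clause has at most $k$ subgoals and at most $k$ variable occurrences in unmeasured arguments.

By (C2), a part extracted from unmeasured data can only be sent to a higher rank. By (C3), a recursion that carries unmeasured data consumes measured data. No condition limits the size of an unmeasured argument. Variables may be repeated, so copying and equality tests are allowed. When all ranks are $0$, we obtain exactly the linearly covering programs, and width is body-length.

The conditions depend only on which ranks are zero and on the order of the ranks. Hence we may assume that all ranks are at most $\rho$, the total number of argument positions in $\Pi$. Since blocks are generated by effective rules, the partially covering programs are recursively enumerable.

**Example 3.1.** Program (1.1) is partially covering, of width 4, for all $\alpha,\beta,\gamma$. The last two arguments of $\mathit{sum}$ have rank $1$, and the other arguments have rank $0$. We could add the clause $\mathit{excess}(X;Z)\leftarrow \mathit{sum}(X,0;s^\gamma(Z))$ by giving its output rank $2$.

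**Example 3.2.** For every ground term $t$, the following program is partially covering, of width 4. The last arguments of $\mathit{any}$ and $\mathit{sel}$ have rank $1$, and the other arguments have rank $0$.

$$
\begin{aligned}
&\mathit{any}([\,];[\,],a).\qquad \mathit{any}([\,];[\,],b).\\
&\mathit{any}([U|X];[U|X_2],f(Y,Z))\leftarrow \mathit{any}(X;X_1,Y),\ \mathit{any}(X_1;X_2,Z).\\
&\mathit{sel}([\,];b).\\
&\mathit{sel}([a|X];f(Y,Z))\leftarrow \mathit{any}(X;X_1,Z),\ \mathit{sel}(X_1;Y).\\
&\mathit{sel}([b|X];f(Y,Z))\leftarrow \mathit{any}(X;X_1,Y),\ \mathit{sel}(X_1;Z).\\
&p(X;)\leftarrow \mathit{sel}(X;t).
\end{aligned}
$$

Given a list of length $n$, the predicate $\mathit{any}$ returns that list and an arbitrary complete binary tree of height $n$ with leaves in $\{a,b\}$. The predicate $\mathit{sel}$ reads its list as an address, with $a$ for left and $b$ for right, and returns any such tree that has $b$ at this address. If $t$ is such a complete tree, then $p$ holds exactly for the addresses of its leaves labelled $b$.

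For a ground atom $A$, let $\mathrm{in}(A)$ and $\mathrm{out}(A)$ be the total sizes of its measured inputs and of its measured outputs. The non-strict inequalities below are Lemma 4.3 of [AS93], applied to cores.

**Lemma 3.1.** Let $A\leftarrow B_1,\dots,B_n$ and $\theta$ label a node of a proof in a partially covering program. Then $\mathrm{out}(A\theta)\le\mathrm{in}(A\theta)$, and $\mathrm{in}(B_i\theta)\le\mathrm{in}(A\theta)$ for all $i$. The latter inequality is strict if the hypothesis of (C3) holds for $B_i$.

**Proof.** By induction on the height of the node, we may assume that $\mathrm{out}(B_i\theta)\le\mathrm{in}(B_i\theta)$ for all $i$. Let $\|\mathbf x\|$ be the sum over a multiset $\mathbf x$ in which $\mathbf 1$ counts as $1$ and a variable $x$ counts as $|x\theta|$.

Consider blocks $(\Gamma,\mathbf x,\mathbf y)$ made from the subgoals of the core. Induction on the four rules shows that $\|\mathbf y\|\le\|\mathbf x\|$ and that $\mathrm{in}(B\theta)\le\|\mathbf x\|$ for all $B\in\Gamma$. With (C1), this gives both inequalities. Appending the constants in (C3) increases both $\mathrm{in}(B_i\theta)$ and $\mathrm{out}(B_i\theta)$ by one, so the same argument gives $\mathrm{in}(B_i\theta)+1\le\mathrm{in}(A\theta)$. ∎

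The unmeasured terms in a proof can be arbitrarily large, but they have short descriptions relative to the program. We now define this notion for arbitrary programs, without modes or ranks.

**Definition.** Let $\mathcal A$ be a set of terms. *Descriptions over $\mathcal A$*, and their values, are defined as follows. In (D1) and (D2), $e_1,\dots,e_r$ $(r\ge0)$ are descriptions with values $u_1,\dots,u_r$.

**(D1)** For $f\in\Sigma$ of arity $r$, the description $f(e_1,\dots,e_r)$ has value $f(u_1,\dots,u_r)$.

**(D2)** For $t\in\mathcal A$ with distinct variables $x_1,\dots,x_r$, listed in order of first occurrence, the *construction* $\mathrm{con}_t(e_1,\dots,e_r)$ has value $t\{x_1\mapsto u_1,\dots,x_r\mapsto u_r\}$.

**(D3)** For $t\in\mathcal A$, a variable $x$ of $t$ and a description $e$, the *extraction* $\mathrm{ext}_{t,x}(e)$ has value $x\theta$ if $e$ has value $t\theta$. Otherwise it has no value.

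A description has a value only if all its subdescriptions do. Its *length* is its number of operations (D1)–(D3). Its *depth* is the greatest number of extractions on one of its branches.

The *weight* of a clause is its number of atoms plus its number of variable occurrences. Function symbols do not contribute to the weight.

**Definition.** A proof in $P$ is *$(n,d)$-bounded* if

1. it has at most $n$ nodes and uses only clauses of weight at most $n$, and
2. every term that it substitutes for a variable has a description of length at most $n$ and depth at most $d$ over $\mathcal A_n(P)$.

Here $\mathcal A_n(P)$ is the set of arguments of the atoms in those clauses of $P$ that have weight at most $n$.

For a function $h$ from ground atoms to $\mathbb N$, let $M_0^{h,d}(P)$ be the set of observable atoms $w$ that have an $(h(w),d)$-bounded proof in $P$. The program $P$ is *$(h,d)$-bounded* if $M_0^{h,d}(P)=M_0(P)$.

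By (D1), every ground term $u$ has a description of length $|u|$ and depth $0$. Condition 2 is therefore a relaxation of a bound on the size of intermediate terms.

**Theorem 3.2.** For every $k\ge1$ there are a computable function $h$ and a number $d$ such that every partially covering program of width at most $k$ is $(h,d)$-bounded.

**Proof.** Take a proof of $w$ with the least number of nodes. By Lemma 3.1, every atom $A$ proved in it satisfies $\mathrm{out}(A)\le\mathrm{in}(A)<|w|$. Hence the value of every core variable has size at most $|w|$, and every clause used has weight at most $(k+1)(2|w|+2)$.

We next bound the number of nodes. By minimality, no atom is repeated on a branch. So a branch has at most $g$ atoms without unmeasured arguments, where $g$ is the number of ground atoms of size at most $2|w|$. Consider a run of consecutive atoms on the branch that all have unmeasured arguments. Each step of the run either leaves a strongly connected component of the call graph or strictly decreases $\mathrm{in}$, and $\mathrm{in}$ never increases. The run therefore has at most $|w|+\#\Pi$ atoms. Thus a branch has at most $g+(g+1)(|w|+\#\Pi)$ nodes. Since a node has at most $k$ children, the proof has at most $\nu(w)$ nodes, for a computable function $\nu$ independent of the program.

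Traverse the proof depth first, from left to right. The event of entering a node *yields* the inputs of the atom proved there, and the event of leaving it yields the outputs. There are at most $2\nu(w)$ events. Within a clause, a receiving argument at a stage less than $i$ is yielded before a sending argument at stage $i$.

Put $\ell_0=|w|$ and $\ell_{j}=1+k(\ell_{j-1}+1)$. We claim that an argument of rank $r$ yielded by the $j$-th event has a description of length at most $\ell_j$ and depth at most $r$, over the arguments of the clauses used.

Measured arguments and the inputs of the root have size at most $|w|$, so (D1) describes them. Any other argument is $t\theta$ for an unmeasured sending argument $t$ of rank $r$, which has at most $k$ variables. Let $x$ be one of them. If $x$ occurs in the core, describe $x\theta$ by (D1). Otherwise, by (C2), $x\theta$ either equals an earlier argument of rank $r$ or is obtained by one extraction from an earlier argument of smaller rank. In each case $x\theta$ has a description of length at most $\ell_{j-1}+1$ and depth at most $r$. Applying $\mathrm{con}_t$ proves the claim.

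Finally, every variable outside a core occurs in a receiving argument, so one more extraction describes its value. We may therefore take $d=\rho+1$ and

$$h(w)=\max\{\nu(w),\ (k+1)(2|w|+2),\ \ell_{2\nu(w)}+1\}.\qquad ∎$$

## 4. Main result

In this section we prove that the concepts $M_0^{h,d}(P)$ with $\#P\le m$ form a class of finite elasticity. We then derive the inferability theorems and examine their hypotheses.

To treat an infinite sequence of programs at once, we fix a nonprincipal ultrafilter on the positive integers. Its members are called *large*, and "for almost all $j$" means "for all $j$ in a large set". Cofinite sets are large, large sets are nonempty, and finite intersections of large sets are large. If a large set is divided into finitely many parts, one part is large.

Let $\widehat{\mathbb N}$, $\widehat{\mathcal T}$ and $\widehat{\mathcal C}$ be the sets of sequences of natural numbers, ground terms and contexts, respectively, where sequences that agree for almost all $j$ are identified. Operations are performed coordinatewise, and a relation holds if it holds for almost all $j$. Thus $\widehat{\mathbb N}$ is totally ordered, and sizes and lengths take their values in it. A node of an element of $\widehat{\mathcal T}$ or $\widehat{\mathcal C}$ is likewise a sequence of nodes. The words "finite" and "finitely generated" keep their ordinary meaning.

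For a finite $G\subseteq\widehat{\mathcal C}$, a *template over $G$* is an ordinary finite template whose context symbols are elements of $G$. Let $T(G)\subseteq\widehat{\mathcal T}$ be the set of values of the ground templates over $G$.

**Lemma 4.1.** Let $H$ be a finitely generated submonoid of $(\widehat{\mathbb N},+)$.

1. For $q\ge1$, every $S\subseteq H^q$ has a finite subset $F$ with $S\subseteq F+H^q$. In particular, every nonempty subset of $H$ has a least element.
2. For $0<\pi\in\widehat{\mathbb N}$, the elements of $H$ divisible by $\pi$ form a finitely generated monoid.
3. There are no $\mu,\lambda_1,\lambda_2,\dots\in\widehat{\mathbb N}$ with $\mu-\lambda_i\in H$ and $2\lambda_{i+1}<\lambda_i$ for all $i$.

**Proof.** Let $\varphi:\mathbb N^r\to H$ be a surjective homomorphism.

(1) Apply Dickson's lemma to the preimage of $S$ in $\mathbb N^{rq}$, and let $F$ be the image of its minimal elements.

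(2) Let $D$ be the set of vectors $\mathbf u$ such that $\pi$ divides $\varphi(\mathbf u)$. If $\mathbf u'\le\mathbf u$ are both in $D$, then so is $\mathbf u-\mathbf u'$. Hence $D$ is generated by its minimal nonzero elements, and there are finitely many of these.

(3) Write $\mu-\lambda_i=\varphi(\mathbf u_i)$. Pass to a subsequence in which each coordinate of $\mathbf u_i$ is constant or strictly increasing. The hypothesis still holds. For sufficiently large $i$ we have $\mathbf u_i-\mathbf u_2\ge\mathbf u_2-\mathbf u_1$. Then $\lambda_2\ge\lambda_2-\lambda_i\ge\lambda_1-\lambda_2>\lambda_2$, a contradiction. ∎

The next lemma controls what remains of a context $Y$ after an overlap with the end of a context $X$ is removed.

**Lemma 4.2.** Let $X,Y\in\widehat{\mathcal C}$, and let $H$ be as in Lemma 4.1. The set

$$\{Z\mid X=UW\text{ and }Y=WZ\text{ for some }U,W\in\widehat{\mathcal C}\text{ with }\delta(U)\in H\}$$

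is contained in a finitely generated submonoid of $\widehat{\mathcal C}$.

**Proof.** Let $\mathcal W$ be the set of contexts $W$ that occur in this definition. We may assume that it is nonempty. Each $W\in\mathcal W$ determines the context $Z_W$ with $Y=WZ_W$. Since $\delta(X)-\delta(W)\in H$, Lemma 4.1(1) shows that every nonempty subset of $\mathcal W$ has a longest member.

Let $W_1$ be the longest member of $\mathcal W$. Let $W_{i+1}$ be the longest member with $2\delta(W_{i+1})<\delta(W_i)$, if there is one. By Lemma 4.1(3), this process stops. So $\mathcal W$ is the union of finitely many sets

$$\mathcal W_i=\{W\in\mathcal W\mid \delta(W)\le\delta(W_i)\le2\delta(W)\},$$

and it suffices to treat one of them.

Put $V=W_i$. If $V=\Box$, then $\mathcal W_i=\{V\}$. Otherwise let $\pi$ be the least period of $V$, and let $Q$ be the suffix of $V$ of length $\pi$, both taken coordinatewise.

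Each $W\in\mathcal W_i$ is a prefix of $V$, since both are prefixes of $Y$. It is also a suffix of $V$, since both are suffixes of $X$. Hence $\eta=\delta(V)-\delta(W)$ is zero or a period of $V$. In the latter case $\pi+\eta\le2\eta\le\delta(V)$, so Theorem 2.4 and the minimality of $\pi$ show that $\pi$ divides $\eta$. In both cases $V=WQ^{\eta/\pi}$, and so $Z_W=Q^{\eta/\pi}Z_V$. It follows that

$$Z_W=Q^{(\delta(W')-\delta(W))/\pi}Z_{W'}\quad\text{for }W,W'\in\mathcal W_i\text{ with }\delta(W)\le\delta(W').\tag{4.1}$$

Apply Lemma 4.1(1) to the numbers $\delta(X)-\delta(W)$ with $W\in\mathcal W_i$. We obtain a finite $F\subseteq\mathcal W_i$ such that each $W\in\mathcal W_i$ has some $W'\in F$ with $\delta(W')-\delta(W)\in H$. By Lemma 4.1(2), finitely many elements $\eta_1,\dots,\eta_l$ generate the multiples of $\pi$ in $H$. By (4.1), every $Z_W$ lies in the monoid generated by $Q^{\eta_1/\pi},\dots,Q^{\eta_l/\pi}$ and the contexts $Z_{W'}$ with $W'\in F$. ∎

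A pattern need not follow the spines of the contexts from which a term was built. The next lemma shows that it does so after a finite refinement of these contexts.

For a context $Y$, write its prefix notation as $Y^-\Box\,Y^+$, where $Y^-$ and $Y^+$ are words over $\Sigma$. The prefix notation of the value of a ground template is a concatenation of *pieces*: one letter for each occurrence of a function symbol in the template, and the two words $Y^-,Y^+$ for each occurrence of a context $Y$.

**Lemma 4.3.** Let $G\subseteq\widehat{\mathcal C}$ be finite and let $X\in\widehat{\mathcal C}$. There is a finite $G_X\subseteq\widehat{\mathcal C}$ such that, whenever $t\in\widehat{\mathcal T}$ and $Xt\in T(G)$, the term $Xt$ is the value of a ground template over $G_X$ in which the node at the hole of $X$ is exposed.

**Proof.** Let $H$ be generated by $1$ and the lengths $|Y^-|,|Y^+|$ for $Y\in G$. Let $z$ be a node of $Y\in G$ that is neither the hole nor on the spine. The subterm at $z$ occupies an interval of the word $Y^-Y^+$. Let $l(z)$ and $r(z)$ be the numbers of letters to the left and to the right of this interval. Let $O_Y$ be the set of such nodes $z$ for which

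$$\bigl(|X^-|-l(z),\ |X^+|-r(z)\bigr)\in H^2 .$$

By Lemma 4.1(1), there is a finite $F_Y\subseteq O_Y$ such that each $z\in O_Y$ has some $z'\in F_Y$ with $l(z)\le l(z')$ and $r(z)\le r(z')$. The interval of $z$ then contains that of $z'$, so $z$ is an ancestor of $z'$.

Mark the hole of $Y$, and mark one leaf of the subterm at each node of $F_Y$. Apply Lemma 2.5 coordinatewise, treating the hole as a variable. Up to renaming, there are finitely many templates of a given size, so one template $\sigma_Y$ serves for almost all $j$. The contexts assigned to its symbols give finitely many elements of $\widehat{\mathcal C}$. Let $G_X$ collect these elements for all $Y\in G$.

Now let $Xt$ be the value of a ground template $\tau$ over $G$, and let $v$ be the node at the hole of $X$. Replacing each occurrence of each $Y$ in $\tau$ by $\sigma_Y$ gives a ground template $\tau'$ over $G_X$ with the same value. The leaves of $\tau$ remain leaves of $\tau'$. So if $v$ is exposed for $\tau$, it is exposed for $\tau'$.

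Otherwise $v$ comes from an off-spine node $z$ in one occurrence of some $Y\in G$. The letters to the left of the subterm at $v$ form the word $X^-$. They consist of $l(z)$ letters from this occurrence of $Y$, together with whole pieces from the rest of $\tau$. Thus $|X^-|-l(z)\in H$, and in the same way $|X^+|-r(z)\in H$. Hence $z\in O_Y$, so $z$ is an ancestor of a marked leaf other than the hole. That leaf comes from a leaf of $\tau'$, so $v$ is exposed for $\tau'$. ∎

**Lemma 4.4.** Every finite $G\subseteq\widehat{\mathcal C}$ is contained in a finite $G'\subseteq\widehat{\mathcal C}$ such that

1. every immediate subterm of an element of $T(G)$ is in $T(G')$, and
2. if $X\in G$ and $Xt\in T(G)$, then $t\in T(G')$.

**Proof.** We start with $G'=G$ and add finitely many contexts for each part.

(1) Write each $Y\in G$ other than $\Box$ as $f(t_1,\dots,Y',\dots,t_r)$, where $Y'$ contains the hole. Write each of the other arguments as $t_i=Y_ic_i$, with $c_i\in\Sigma$ a constant. Add $Y'$ and the contexts $Y_i$ to $G'$. Every element of $T(G)$ has the form $f(u_1,\dots,u_r)$ with all $u_i\in T(G)$, or the form $Yu$ with $\Box\ne Y\in G$ and $u\in T(G)$. In both cases its immediate subterms are in $T(G')$.

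(2) Fix $X\in G$, and take $G_X$ from Lemma 4.3. Let $H$ be generated by $1$ and the lengths $\delta(Y)$ for $Y\in G_X$. Add $G_X$ to $G'$. For each $Y\in G_X$, also add the generators that Lemma 4.2 provides for $X$, $Y$ and $H$.

Suppose that $Xt\in T(G)$. Represent it by a template over $G_X$ in which the node $v$ at the hole of $X$ is exposed. If $v$ comes from a function symbol of the template, then $t$ is the value of a subtemplate, and $t\in T(G_X)$.

Otherwise $v$ is on the spine of an occurrence of some $Y\in G_X$. Then $Xt=UYu$, where $U$ is the context surrounding this occurrence and $u\in T(G_X)$. The spine of $U$ consists of function symbols of the template and whole spines of contexts in $G_X$, so $\delta(U)\in H$. Cutting $Y$ at $v$ gives $Y=WZ$, $X=UW$ and $t=Zu$. By Lemma 4.2, $Z$ is a finite product of elements of $G'$. Hence $t\in T(G')$. ∎

We now return from the ultrapower to a single index. Fix a representing sequence for each element of $G$. For a template $\tau$ over $G$, let $\tau(j)$ be its value under the $j$-th coordinates of these sequences.

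**Lemma 4.5.** For every finite $G\subseteq\widehat{\mathcal C}$ there is a large set $J$ such that, whenever ground templates $\tau,\tau'$ over $G$ have the same value in $\widehat{\mathcal T}$, we have $\tau(j)=\tau'(j)$ for all $j\in J$.

**Proof.** Let $\Xi$ consist of $\Sigma$ and two new letters for each $Y\in G$. Let $g_j:\Xi^*\to\Sigma^*$ fix $\Sigma$ and send these two letters to the $j$-th coordinates of $Y^-$ and $Y^+$. The sequence of pieces of $\tau$ is a word $u_\tau\in\Xi^*$, and $g_j(u_\tau)$ is the prefix notation of $\tau(j)$.

Let $E$ be the set of pairs $(u_\tau,u_{\tau'})$ for templates with the same value. Take a finite $E_0\subseteq E$ as in Theorem 2.3. Each equation in $E_0$ is satisfied by $g_j$ for almost all $j$, so the set $J$ of indices that satisfy all of $E_0$ is large. For $j\in J$, the morphism $g_j$ satisfies all of $E$. A term is determined by its prefix notation, so the lemma follows. ∎

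**Lemma 4.6.** For all $m$ and $d$ and every function $h$, the class $\{M_0^{h,d}(P)\mid \#P\le m\}$ has finite elasticity.

**Proof.** Suppose that there are atoms $w_0,w_1,\dots$ and programs $P_1,P_2,\dots$, each with at most $m$ clauses, such that

$$w_i\in M_0^{h,d}(P_j)\ \text{ for } i<j,\qquad w_j\notin M_0^{h,d}(P_j).$$

Write $P_j=\{C_{j,1},\dots,C_{j,m}\}$, with repetitions if necessary.

*Step 1: a common form for the clauses.* Call $c\in\{1,\dots,m\}$ *light* if some natural number bounds the weight of $C_{j,c}$ for almost all $j$. For light $c$, apply Lemma 2.5 to every argument in $C_{j,c}$, marking the variable occurrences. On a large set of indices there are only finitely many outcomes, up to renaming. So, after renaming variables, there is one clause $K_c$, whose arguments are templates, such that $C_{j,c}=K_c(j)$ for almost all $j$.

Let $G_0\subseteq\widehat{\mathcal C}$ be the finite set of contexts in the clauses $K_c$, and let $\kappa$ bound the sizes of their argument templates. Iterating Lemma 4.4, put $G_{q+1}=G_q'$ and $G=G_{\kappa d}$.

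*Step 2: all described terms lie in $T(G)$.* Let $\tau$ be an argument in some $K_c$, and let $\theta$ map its variables into $\widehat{\mathcal T}$. Then

$$\tau\theta\in T(G_q)\ \Longrightarrow\ x\theta\in T(G_{q+\kappa})\ \text{ for every variable }x\text{ of }\tau.\tag{4.2}$$

Indeed, the path in $\tau$ from the root to an occurrence of $x$ has at most $\kappa$ steps. Each step either takes an immediate subterm or removes a context in $G_0$, so Lemma 4.4 applies to it.

A *formal description* $e$ is a description whose operations (D2) and (D3) use arguments of the clauses $K_c$. At each index $j$ it becomes an ordinary description $e(j)$. If $e(j)$ has a value for almost all $j$, then $e$ has a value in $\widehat{\mathcal T}$. If $e$ has depth at most $r$, this value lies in $T(G_{\kappa r})$. This follows by induction on $e$, since each $T(G_q)$ is closed under (D1) and (D2), and (4.2) covers (D3).

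*Step 3: choice of an index.* Take $J$ from Lemma 4.5 for $G$. Shrink it to a large set on which $C_{j,c}=K_c(j)$ for all light $c$. Choose $i\in J$ and put $n=h(w_i)$.

For almost all $j$, we have $j\in J$ and $j>i$, and every $C_{j,c}$ with $c$ not light has weight greater than $n$. For each such $j$, choose an $(n,d)$-bounded proof of $w_i$ in $P_j$, together with the required descriptions. Record its *scheme*, which consists of the underlying tree, the light index $c$ used at each node, and a formal description for each variable at each node. There are only finitely many schemes, so one scheme occurs for almost all $j$.

*Step 4: the scheme works in $P_i$.* By Step 2, for each subdescription $e$ in the scheme we can choose a ground template $\bar e$ over $G$ with the same value. The following equations between ground templates over $G$ hold in $\widehat{\mathcal T}$.

- If $e=f(e_1,\dots,e_r)$, then $\bar e=f(\bar e_1,\dots,\bar e_r)$.
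- If $e=\mathrm{con}_\tau(e_1,\dots,e_r)$, then $\bar e=\tau\{x_1\mapsto\bar e_1,\dots,x_r\mapsto\bar e_r\}$.
- If $e=\mathrm{ext}_{\tau,x}(e')$, then $\overline{e'}=\tau\zeta$, for some substitution $\zeta$ of ground templates over $G$ with $x\zeta=\bar e$. Such a $\zeta$ exists by (4.2), because $e'$ has depth at most $d-1$.
- Replace each variable at each node by the template of its description. Then the head at the root equals $w_i$, and each subgoal equals the head at the corresponding child, argument by argument.

Since $i\in J$, all these equations hold at index $i$. The first three kinds show, by induction, that each $e(i)$ has value $\bar e(i)$. The fourth kind shows that the scheme gives a proof of $w_i$ in $P_i$. The number of nodes, the weights of the clauses $K_c(j)$, and the lengths and depths of the descriptions do not depend on the index. So this proof is $(n,d)$-bounded, which contradicts $w_i\notin M_0^{h,d}(P_i)$. ∎

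We can now prove the main theorem.

**Theorem 4.7.** Let $m\ge1$ and $d\ge0$, and let $h$ be a function from ground atoms to $\mathbb N$.

1. If $h$ is computable, then the class $\{M_0^{h,d}(P)\mid\#P\le m\}$ is inferable from positive data, where a conjecture $P$ denotes $M_0^{h,d}(P)$. This class contains $M_0(P)$ for every $(h,d)$-bounded program $P$ with at most $m$ clauses.
2. Let $\mathcal P$ be a recursively enumerable class of $(h,d)$-bounded programs with at most $m$ clauses. Suppose that $h$ is computable or, more generally, that $w\in M_0(P)$ is decidable from $w$ and $P\in\mathcal P$. Then $\{M_0(P)\mid P\in\mathcal P\}$ is inferable from positive data, with conjectures taken from $\mathcal P$.

**Proof.** For given $P$ and $n$, there are finitely many descriptions of length at most $n$ over $\mathcal A_n(P)$. They can be listed and evaluated, so the $(n,d)$-bounded proofs in $P$ can be listed too. Hence $w\in M_0^{h,d}(P)$ is decidable when $h$ is computable. In both parts we therefore have an indexed family, and it has finite elasticity by Lemma 4.6. Theorem 2.2 completes the proof. ∎

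The usual argument by counting reduced programs is contained in the case $d=0$. Suppose that, for every $w$, only finitely many subprograms of members of $\mathcal P$ are reduced with respect to $\{w\}$, up to renaming of variables. Fix one proof of $w$ in each of them. Let $h(w)$ bound the numbers of nodes, the weights and the sizes of the substituted terms in these proofs. Every program that proves $w$ contains a reduced subprogram, so all members of $\mathcal P$ are $(h,0)$-bounded.

Theorem 3.2 and Theorem 4.7(2) give the syntactic form of the result.

**Theorem 4.8.** Let $k,m\ge1$, and let $\mathcal P$ be the class of partially covering programs with at most $m$ clauses and width at most $k$. The least Herbrand models of the programs in $\mathcal P$ are inferable from positive data. For every predicate $p$, the meanings of $p$ in these programs are inferable from positive examples of $p$ alone. In both cases the conjectures belong to $\mathcal P$, and the machine need not be told the modes or the ranks.

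Theorems 4.7 and 4.8 of [AS93] are the case in which all ranks are zero. The extension cannot be obtained by raising their bounds $k$ and $m$, and Shinohara's criterion does not apply to it.

**Theorem 4.9.** Suppose that the alphabet contains the symbols of (1.1) and Example 3.2, and that $\Pi_0=\{p\}$. Let $\mathcal P$ be the class of Theorem 4.8 with $k\ge4$ and $m\ge7$.

1. For all $k',m'$ and every finite extension of the alphabet, some program in $\mathcal P$ defines a concept that no linearly covering program with at most $m'$ clauses and body-length at most $k'$ defines.
2. The programs in $\mathcal P$ that are reduced with respect to $\{p([a,b])\}$ define infinitely many concepts. Thus bounded finite thickness fails.

**Proof.** (1) Let $S_n$ be the set of the $2^n$ atoms $p(x)$ in which $x$ is a list of length $n$ over $\{a,b\}$. By Example 3.2, all $2^{2^n}$ subsets of $S_n$ are defined by programs in $\mathcal P$.

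Let $P$ be linearly covering, with bounds $k'$ and $m'$. By Lemma 3.1, a proof in $P$ of an atom of $S_n$ uses only clauses with $O(n)$ symbols. Up to renaming, there are $2^{O(n\log n)}$ sets of at most $m'$ such clauses. So $M_0(P)\cap S_n$ takes at most $2^{O(n\log n)}$ values as $P$ varies, which is fewer than $2^{2^n}$ for large $n$.

(2) In (1.1), take $\alpha=\gamma=n\ge1$ and $\beta=1$. The atom $p([a,b])$ is true, and its proof needs all four clauses. The shortest accepted list consisting only of $b$'s has length $n$, so the concepts are distinct. ∎

The count in (1) applies equally to any class with a bounded number of clauses in which each example has a proof whose clauses have size bounded by a fixed polynomial in the size of the example.

Finally, we turn to the restrictions in Theorem 4.8. The bound on the number of clauses cannot be removed, by Theorem 2.1. The bound on body-length cannot be removed, by [AS93, Theorem 4.9]. The same holds for each of the new restrictions.

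**Theorem 4.10.** Suppose that $\Sigma$ contains $0$, $s$ and the list constructors, that $\Pi$ contains a unary $p$ and a binary $q$, and that $\Pi_0=\{p\}$. For $k\ge2$ and $m\ge4$, the class of Theorem 4.8 ceases to be inferable from positive data if any one of the following is dropped:

1. the requirement on the rank and form of $u$ in (C2);
2. condition (C3);
3. the bound on variable occurrences in unmeasured arguments.

**Proof.** Let $R_n=\{p(s^i(0))\mid 0\le i\le n\}$. These concepts form a strictly increasing chain. Its union is defined by the linearly covering clauses $p(0;)$ and $p(s(X);)\leftarrow p(X;)$. By Theorem 2.1, it suffices to define every $R_n$ by a program that violates only the restriction in question. In each program the second argument of $q$ has rank $1$, and the other arguments have rank $0$.

(1) Take

$$p(X;)\leftarrow q(X,s^n(0);).\qquad q(0,Y;).\qquad q(s(X),s(Y);)\leftarrow q(X,Y;).$$

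(2) Take

$$
\begin{aligned}
&p(X;)\leftarrow q(X;s^n(0)). && q(0;0).\\
&q(0;s(Y))\leftarrow q(0;Y). && q(s(X);s(Y))\leftarrow q(X;Y).
\end{aligned}
$$

In both programs the first argument of a true $q$-atom has the form $s^i(0)$, and $q$ holds of $s^i(0)$ and $s^n(0)$ exactly when $i\le n$. So both define $R_n$.

(3) Let $t_n$ be the list of $n+1$ zeros, and take

$$
\begin{aligned}
&p(X;)\leftarrow q(X;[Z_1,\dots,Z_n,0\,|\,Z]).\\
&q(0;t_n).\qquad q(s(X);[s(0)\,|\,Y])\leftarrow q(X;Y).
\end{aligned}
$$

On input $s^i(0)$, the predicate $q$ returns $i$ copies of $s(0)$ followed by $n+1$ zeros. Entry $n+1$ of this list is $0$ exactly when $i\le n$. So this program also defines $R_n$. ∎

In the first program, the proof of $w=p(s^i(0))$ has $i+2$ nodes and uses clauses of bounded weight. Its intermediate terms have descriptions of length at most $i+1$ and depth at most $i$. Hence the constant $d$ in Theorem 4.7 cannot be replaced by $|w|$.

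## 5. Conclusion

Inference of Prolog programs from positive data does not require an example to bound the size of the terms in its proof. For a bounded number of clauses, it is enough to bound the number of steps, the weights of the clauses, and the lengths of descriptions of fixed extraction depth. In particular, linear data dependency is needed only for the measured arguments of a partially covering program. This holds both for least Herbrand models and for the theoretical term problem.

The inference machine comes from Theorem 2.2, and we make no claim about its efficiency. One gap also remains in the hypotheses. Theorem 4.8 bounds the number of variable *occurrences* in unmeasured arguments, whereas the counterexample in Theorem 4.10(3) uses unboundedly many *distinct* variables. We do not know whether a bound on distinct variables suffices.
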